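Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Self-Adaptive Level Method for Pseudomonotone General Mixed Variational Inequalities

We study general mixed variational inequalities in $\mathbb R^n$ with an operator $T$ that is $g$-pseudomonotone on the whole space and an arbitrary proper closed convex term $\varphi$. Such problems need not have a Minty solution. For continuous $T$ and a homeomorphism $g$, under a coercivity condition, we give a self-adaptive method whose iterates approach the solution set. They converge to a single solution if every solution is a Minty solution. If $T\circ g^{-1}$ is also Hölder continuous on bounded sets, the method reaches residual $\varepsilon$ in $O(n\log^2(1/\varepsilon))$ exact evaluations. For $n\ge3$ and $\varepsilon\le n^{-100}$, this order is optimal among deterministic methods, even for Lipschitz data. When $\operatorname{dom}\varphi$ is bounded, $g$ is onto and the transformed operator is locally bounded, the same count yields a Goldstein-type approximate solution, without continuity of $T$ or injectivity of $g$. We also show that no deterministic method converges to a single solution on all continuous coercive problems of this class.

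## 1. Introduction

A general mixed variational inequality couples an operator $T$, a change of variables $g$, and a convex function $\varphi$. Building on Noor [1], Bnouhachem, Noor, and Al-Shemas [2] proposed a self-adaptive resolvent method for it. Their main theorem asserts convergence, without a rate, when the space is finite dimensional, $g$ is a homeomorphism, $T$ is continuous and $g$-pseudomonotone, and a solution exists. Their argument needs the solutions to satisfy the dual, or Minty, inequality. This holds when $\varphi$ is an indicator function. It can fail for other $\varphi$, because adding a subdifferential destroys pseudomonotonicity. For this reason, other work assumes pseudomonotonicity relative to $\varphi$, see [3].

The fastest known methods also rest on the Minty inequality. Cutting planes solve monotone problems at a cost logarithmic in the accuracy [4]. Anagnostides, Farina, Sandholm, and Zhang [5] extended this to Lipschitz variational inequalities with a Minty solution, and to a range of weak Minty problems. Soleymani, Farina, and Jaillet [6] treated Minty inclusions through the resolvent of the operator. In the plane, Hollender, Lawrence, and Segal-Halevi [7] used nested bisection to find roots of Lipschitz maps in $O(\log^2(1/\varepsilon))$ evaluations, assuming boundary sign conditions and one coordinatewise monotonicity condition.

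In this paper, we keep the pseudomonotonicity hypothesis of [2] and allow any $\varphi$. We replace solvability by a coercivity condition, which is equivalent to solvability when $\varphi$ is an indicator function or $T$ is $g$-monotone. Theorem 4.2 gives convergence to the solution set, convergence of the whole sequence when all solutions are Minty solutions, and the bound $O(n\log^2(1/\varepsilon))$ for Hölder data. Theorem 4.3 removes continuity and injectivity on bounded domains, with a relaxed notion of approximate solution. Theorem 5.2 gives the matching deterministic lower bound for $n\ge3$ and small $\varepsilon$. Theorem 5.3 shows that the conclusion of [2, Theorem 4.2] cannot hold in its stated generality for any deterministic method.

Our class contains problems with no Minty or weak Minty solution, although it does not contain every problem covered by [5, 6]. The results count evaluations in exact arithmetic, and we make no claim of practical speed. The method combines level-set search, as used in convex optimization [8], with center-of-gravity cuts [9], accuracy certificates [4], and Browder–Tikhonov regularization.

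## 2. Preliminaries

Let $H=\mathbb R^n$, and write $B(x,r)$ for a closed Euclidean ball. Let $T,g:H\to H$, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. We seek $u^*\in H$ such that

$$0\in T(u^*)+\partial\varphi(g(u^*)). \tag{2.1}$$

The solution set is denoted by $S^*$. When $\varphi$ is the indicator function $I_K$ of a closed convex set, (2.1) is the general variational inequality. If also $g=I$, it is the classical one.

Put $J_\rho=(I+\rho\partial\varphi)^{-1}$ and

$$r(u,\rho)=g(u)-J_\rho[g(u)-\rho T(u)],\qquad \operatorname{res}(u)=\operatorname{dist}\bigl(0,T(u)+\partial\varphi(g(u))\bigr).$$

Since $J_\rho$ is nonexpansive, $\|r(u,\rho)\|\le\rho\operatorname{res}(u)$. We prove upper bounds for $\operatorname{res}(u)$ and lower bounds for $\|r(u,1)\|$.

**Lemma 2.1** (see [10]). *For $\eta>0$, the minimum in $\varphi_\eta(x)=\min_y\{\varphi(y)+\|x-y\|^2/(2\eta)\}$ is attained at $J_\eta x$. The function $\varphi_\eta$ is convex and differentiable. Its gradient is $1/\eta$-Lipschitz, and $\nabla\varphi_\eta(x)=(x-J_\eta x)/\eta\in\partial\varphi(J_\eta x)$.*

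**Lemma 2.2** (see [11]). *A half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume.*

A map $F:H\to H$ is *pseudomonotone* if

$$\langle F(x),y-x\rangle\ge0\implies\langle F(y),y-x\rangle\ge0\qquad\forall x,y\in H. \tag{2.2}$$

By contraposition, (2.2) also holds with both inequalities strict. The product of a monotone map and a positive function is pseudomonotone. The next fact is classical and needs no continuity.

**Lemma 2.3.** *If $F$ is pseudomonotone and $K$ is nonempty, compact, and convex, then some $z\in K$ satisfies $\langle F(y),y-z\rangle\ge0$ for all $y\in K$.*

*Proof.* The sets $Z_y=\{z\in K:\langle F(y),y-z\rangle\ge0\}$ are compact. If $z$ is a convex combination of $y_1,\dots,y_m\in K$, then $\langle F(z),y_i-z\rangle\ge0$ for some $i$, so $z\in Z_{y_i}$. By the Knaster–Kuratowski–Mazurkiewicz lemma and compactness, the sets $Z_y$ have a common point. $\square$

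*Assumptions*

(i) The map $g$ is onto, and $T$ is $g$-pseudomonotone on $H$:
$$\langle T(u),g(u')-g(u)\rangle\ge0\implies\langle T(u'),g(u')-g(u)\rangle\ge0.$$
We fix a right inverse $g^\dagger$ of $g$ and put $F=T\circ g^\dagger$. Then $F$ satisfies (2.2).

(ii) The map $T$ is continuous, and $g$ is a homeomorphism.

(iii) There are $a\in H$ and $R_*\ge0$ such that
$$\langle F(y)+\xi,y-a\rangle\ge0\quad\text{whenever }\xi\in\partial\varphi(y)\text{ and }\|y\|\ge R_*. \tag{2.3}$$

A solution $u^*$ is a *Minty solution* if (2.3) holds with $a=g(u^*)$ and $R_*=0$. An *evaluation* is the computation of one value of $F$, or of one resolvent together with the value of $\varphi$ there.

*Remark 2.4.* Assumption (iii) holds if $\operatorname{dom}\varphi$ is bounded or if a Minty solution exists. Under (i), every solution is a Minty solution when $\varphi=I_K$ or $T$ is $g$-monotone.

On the other hand, let $n=1$, $g=I$, $T(u)=2+\sin u$, and $\varphi(u)=-2u+I_{[-4,4]}(u)$. Then (i)–(iii) hold. For every $a$ and every $\varrho\ge0$, the inequality $(u-a)\sin u\ge-\varrho\sin^2u$ fails near each of the points $0,\pm\pi$ that differs from $a$. Thus even the weak Minty condition fails.

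## 3. Iterative method and basic results

Let $y_0=J_1(0)$. After subtracting a constant, we may assume $\varphi(y_0)=0$. Given $\mu,\delta\in(0,1/2]$ and $R\ge\max\{1,\|y_0\|\}$, set

$$\eta=\delta^4,\qquad\tau=\delta^{23},\qquad\rho=\delta^{30},\qquad\Delta=\delta^{53},$$

$$f(x)=\varphi_\eta(x)+\frac\mu2\|x\|^2+\frac1{2\eta}(\|x\|-R)_+^2. \tag{3.1}$$

The exponents have not been optimized. Write $f_*=\min f$ and $K_t=\{x:f(x)\le t\}$. For $x\in K_t$ and $w\in H$, define

$$P_t(x)=\sqrt{\|\nabla f(x)\|^2+2\mu(t-f(x))},\qquad\gamma_t(x,w)=\langle w,\nabla f(x)\rangle+\|w\|P_t(x). \tag{3.2}$$

At a solution of the variational inequality for $F$ on $K_t$, the vectors $F$ and $\nabla f$ point in opposite directions. We search for a level $t$ at which their lengths agree.

**Algorithm 3.1** (cuts at level $t$, starting from a ball $E$). Repeat the following steps $\lceil160\,n\log_2(1/\delta)\rceil$ times.

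*Step 1.* Let $c$ be the center of gravity of $E$. If $c\in K_t$, *record* $c$ and set $d=F(c)$. Otherwise set $d=\nabla f(c)$.

*Step 2.* If $d=0$, stop. Otherwise replace $E$ by $\{q\in E:\langle d,q-c\rangle\le0\}$.

**Algorithm 3.2** (level search with parameters $\mu,R,\delta$)

*Step 1.* Start with the interval $[-\delta^{-2},\delta^{-2}]$.

*Step 2.* Let $t$ be its midpoint, and run Algorithm 3.1 from $B(0,R+1)$. If no point is recorded, call $t$ *low* and go to Step 4. Otherwise let $x_t$ be the last recorded point.

*Step 3.* Run Algorithm 3.1 again, from $B(x_t,\rho)$. Let $W_t$ be the convex hull of the values of $F$ at the points recorded in this second run, the first of which is $x_t$. Let $w_t$ minimize $\gamma_t(x_t,\cdot)$ on $W_t$. Call $t$ *low* if

$$\gamma_t(x_t,w_t)\le\tau\quad\text{and}\quad\|w_t\|\ge\|\nabla f(x_t)\|, \tag{3.3}$$

and *high* otherwise.

*Step 4.* Make $t$ the left endpoint if it is low, and the right endpoint if it is high. If the interval is longer than $\Delta$, go to Step 2.

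*Step 5.* Let $[t,s]$ be the final interval. Return $x_t$ if it is defined, and otherwise $x_s$. If neither is defined, return $y_0$.

Algorithm 3.2 uses $O(n\log^2(1/\delta))$ evaluations, with an absolute constant. The main method chooses its parameters adaptively.

**Algorithm 3.3**

*Step 1.* Set $\mu=\delta=1/2$, $R=\max\{1,\|y_0\|\}$, and $k=0$.

*Step 2.* Compute $x$ by Algorithm 3.2, and set $y=J_\eta x$.

*Step 3.* Go to Step 4 unless

$$\|x-y\|\le\mu^2\quad\text{and}\quad\|F(y)+\nabla f(x)\|\le\mu^2. \tag{3.4}$$

If $\|x\|>R$, set $R:=2R$. Otherwise set $u^k=g^\dagger(y)$, $\mu:=\mu^2$, and $k:=k+1$.

*Step 4.* Set $\delta:=\delta^2$ and go to Step 2.

In the next two lemmas, we assume that for some $M\ge1$,

$$\|F\|\le M\text{ on }B(0,R+2),\qquad\delta\le\frac{\mu}{10(R+M)}. \tag{3.5}$$

Then $\delta\le1/40$, $\mu\ge20\delta$, and $(R+M)\delta\le1/20$. The function $f$ is $\mu$-strongly convex, and $\nabla f$ is Lipschitz with constant $2/\eta+\mu\le\Lambda:=\delta^{-5}$.

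**Lemma 3.4.** *We have $-R^2/(2\mu)\le f_*\le R^2$. For $t\le\delta^{-2}$ and $x,x'\in K_t$, the following hold.*

(a) *$\|x\|\le R+1$ and $\|x-J_\eta x\|\le2\delta$. In particular, $\operatorname{diam}K_t\le1/\delta$.*

(b) *$2\mu(t-f_*)\le P_t(x)^2\le2\Lambda(t-f_*)\le\delta^{-8}$.*

(c) *$\operatorname{diam}K_t\le2P_t(x)/\mu$, and for every $w\in H$,*
$$\gamma_t(x,w)/\Lambda\le\max_{v\in K_t}\langle w,x-v\rangle\le\gamma_t(x,w)/\mu.$$

(d) *For $0\le\beta\le1/2$, the set $K_t$ contains $B\bigl(x+\beta(x'-x),\,\beta\delta^5\|x'-x\|^2\bigr)$.*

(e) *If $t\ge f_*+\Delta$, then $K_t$ contains a ball of radius $\delta^{29}$.*

*Proof.* Since $-y_0\in\partial\varphi(y_0)$, we have $\varphi(y)\ge\|y_0\|^2-\langle y_0,y\rangle$. Hence both $\varphi$ and $\varphi_\eta$ are at least $-R\|\cdot\|$. The first two terms of (3.1) therefore sum to at least $-R^2/(2\mu)>-\delta^{-2}$. Also, $f_*\le f(y_0)\le R^2$.

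(a) It follows that $(\|x\|-R)_+^2\le4\delta^2$. With $d=\|x-J_\eta x\|$, we also have
$$\frac{d^2}{2\eta}\le\delta^{-2}+R(R+1+d)\le\delta^{-2}+4R^2+\frac{d^2}{8\eta},$$
which gives $d\le2\delta$.

(b) Use $2\mu(f-f_*)\le\|\nabla f\|^2\le2\Lambda(f-f_*)$ and $t-f_*\le2\delta^{-2}$.

(c) Put $p=\nabla f(x)$. The quadratic upper and lower bounds for $f$ at $x$ give
$$B(x-p/\Lambda,P_t(x)/\Lambda)\subset K_t\subset B(x-p/\mu,P_t(x)/\mu).$$
Maximize $\langle w,x-v\rangle$ over these balls.

(d) Strong convexity gives $f(x+\beta(x'-x))\le t-\beta\delta\|x'-x\|^2$. By (b), $\|\nabla f\|\le\delta^{-4}$ on $K_t$. This gives the stated lower bound for the distance to the boundary of $K_t$.

(e) The set $K_t$ contains the ball of radius $\sqrt{2\Delta/\Lambda}$ about the minimizer of $f$. $\square$

**Lemma 3.5.** *Let Algorithm 3.1 start from a ball $E$ of radius at most $1/\delta$, and let $U\subset K_t\cap E$ be a ball of radius at least $\delta^{99}$. Then some recorded point $c$ satisfies either $F(c)=0$, or $\langle F(c),q-c\rangle>0$ for some $q\in U$.*

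*Proof.* At a center outside $K_t$, the gradient of $f$ is nonzero, and its cut removes no point of $K_t$. Suppose that $F$ vanishes at no recorded point. Then all the cuts are made, and by Lemma 2.2 the final volume is less than $\delta^{100n}\operatorname{vol}E\le\operatorname{vol}U$. So a cut at a recorded point removes a point of $U$. $\square$

## 4. Convergence analysis

We first show that the level search succeeds without any continuity assumption.

**Theorem 4.1.** *Let $F$ be pseudomonotone on $H$, and let (3.5) hold. Then the output $x$ of Algorithm 3.2 satisfies $f(x)\le\delta^{-2}$ and*

$$\operatorname{dist}\bigl(-\nabla f(x),\operatorname{conv}F(B(x,\delta))\bigr)\le\delta. \tag{4.1}$$

*Proof.* Let $[t,s]$ be the final interval.

Suppose first that $s<f_*+2\Delta$. Then $s<\delta^{-2}$, so $s$ was tested and found high, and $x\in K_s$. By Lemma 3.4(b), $P_s\le2\delta^{24}$ on $K_s$. Thus $\gamma_s(x_s,w_s)\le4M\delta^{24}\le\tau$. Since $s$ is high, $\|w_s\|<\|\nabla f(x_s)\|\le2\delta^{24}$, and so $\|w_s+\nabla f(x)\|\le4\delta^{24}$. Lemma 3.4(c) gives $K_s\subset B(x,\delta)$, which proves (4.1).

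Now let $s\ge f_*+2\Delta$. Then $t\ge f_*+\Delta$, so $t$ was tested and found low. By Lemmas 3.4(e) and 3.5, a point was recorded. Hence $x=x_t$, and $w=w_t$ satisfies (3.3). Put $p=\nabla f(x)$ and $G=\operatorname{conv}F(B(x,\delta))$. If (4.1) fails, there is a unit vector $e$ such that

$$\langle v+p,e\rangle>\delta\qquad\forall v\in G. \tag{4.2}$$

We derive a contradiction in six steps.

*Step 1: consequences of (4.2).* Since $w\in G$ and $\|w\|\ge\|p\|$, we have $\|w\|>\delta/2$. With $\lambda=\|p\|/\|w\|\le1$,

$$\|p+\lambda w\|^2=2\lambda\bigl(\langle w,p\rangle+\|w\|\|p\|\bigr)\le2\tau. \tag{4.3}$$

Hence $\delta<(1-\lambda)\langle w,e\rangle+\sqrt{2\tau}$, so $\langle w,e\rangle>0$. Using (4.3) and then (4.2), we obtain

$$\langle p,e\rangle\le\sqrt{2\tau},\qquad\langle v,e\rangle\ge\delta/2\quad\forall v\in G. \tag{4.4}$$

Moreover, $\tau\ge\|w\|(P_t(x)-\|p\|)$ gives $P_t(x)\le2M$. By Lemma 3.4(b), $t\le R^2+2M^2/\mu<\delta^{-2}-1$. Therefore $s$ was tested and found high.

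*Step 2: a dual point of $K_s$ lies near $x$.* By Lemma 2.3, choose $z\in K_s$ with

$$\langle F(y),y-z\rangle\ge0\qquad\forall y\in K_s. \tag{4.5}$$

The vector $w$ is an average of values of $F$ on $K_s\cap B(x,\rho)$, so $\langle w,x-z\rangle\ge-M\rho$. Also, $\gamma_s(x,w)\le\tau+M\sqrt\Delta\le2\tau$. By Lemma 3.4(d), the point
$$v=\frac{x+z}2-\frac{\delta^5\|x-z\|^2}{2}\,\frac w{\|w\|}$$
lies in $K_s$. Lemma 3.4(c) now gives
$$\delta^5\|x-z\|^2\|w\|\le4\tau/\mu+M\rho\le\delta^{22}/2.$$
Thus $\|x-z\|\le\delta^8$.

*Step 3: every cut by $F$ preserves a fixed ball.* Let $U=B(z-\delta^8e,\delta^{10})$. We claim that

$$\langle F(y),y-q\rangle>0\qquad\forall y\in K_s,\ q\in U. \tag{4.6}$$

For $y\in K_s\cap B(x,\delta)$, this follows from (4.5), because (4.4) gives
$$\langle F(y),z-q\rangle\ge\delta^9/2-M\delta^{10}>0.$$

For any other $y\in K_s$, we have $d:=\|y-z\|>\delta/2$. Set $\beta=\delta/(4d)<1/2$ and $y'=q+\beta(y-q)$. The distance from $y'$ to $z+\beta(y-z)$ is at most $2\delta^8\le\beta\delta^5d^2$. Hence $y'\in K_s$ by Lemma 3.4(d), and $\|y'-x\|\le\delta/4+3\delta^8\le\delta$. The case already treated gives $\langle F(y'),y'-q\rangle>0$. The vectors $y'-q$, $y-y'$, and $y-q$ are positive multiples of one another. So the strict form of (2.2) yields (4.6). In particular, $F$ has no zero in $K_s$.

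*Step 4: the first run at level $s$ locates $z$.* Being the last recorded point, $x_s$ satisfies all the cuts made at recorded points of this run. By (4.5) and (4.6), so do $z$ and all points of $U$. By convexity, so does the ball
$$U'=\tfrac12(x_s+z)+\tfrac12\delta^{58}(U-z).$$
This ball has radius $\delta^{68}/2$ and lies within $\delta^{66}$ of $(x_s+z)/2$. If $\|x_s-z\|>\rho/2$, then $U'\subset K_s$ by Lemma 3.4(d), contrary to Lemma 3.5. Hence $\|x_s-z\|\le\rho/2$.

*Step 5: the second run makes $\gamma_s$ small.* Let $U_0\subset K_s$ be a ball of radius $\delta^{29}$. Given $v\in K_s$, put $v'=z+\delta^{32}(v-z)$. The ball $v'+\delta^{64}(U_0-v')$ has radius $\delta^{93}$ and lies in $K_s\cap B(x_s,\rho)$. By Lemma 3.5 and (4.5), it contains a point $q$ with $\langle F(c),q-z\rangle>0$ for some $c$ recorded in the second run. Since $\|q-v'\|\le\delta^{63}$, we get $\langle F(c),z-v\rangle\le M\delta^{31}$. Therefore $\langle F(c),x_s-v\rangle\le\delta^{29}$.

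By the minimax theorem,
$$\min_{\bar w\in W_s}\max_{v\in K_s}\langle\bar w,x_s-v\rangle\le\delta^{29}.$$
Lemma 3.4(c) then gives $\gamma_s(x_s,w_s)\le\delta^{24}\le\tau$.

*Step 6: the contradiction.* Put $p'=\nabla f(x_s)$. Since $s$ is high, Step 5 implies $\|w_s\|<\|p'\|$. With $\lambda'=\|w_s\|/\|p'\|$, the computation in (4.3) gives $\|w_s+\lambda'p'\|\le\sqrt{2\tau}$. Since $\|x_s-x\|\le2\delta^8$, we have $w_s\in G$ and $\|p-p'\|\le2\delta^3$. By (4.4),

$$\langle w_s+p,e\rangle=\langle w_s+\lambda'p',e\rangle+\lambda'\langle p-p',e\rangle+(1-\lambda')\langle p,e\rangle\le2\sqrt{2\tau}+2\delta^3<\delta.$$

This contradicts (4.2). $\square$

We can now prove the main result.

**Theorem 4.2.** *Assume* (i)–(iii), *and put $\bar R=1+\max\{R_*,2\|a\|+1,\|y_0\|\}$. Algorithm 3.3 generates an infinite bounded sequence $\{u^k\}$ with the following properties.*

(a) *The set $S^*$ is nonempty, $\operatorname{res}(u^k)\le(1+\bar R)2^{-2^k}$, and $\operatorname{dist}(u^k,S^*)\to0$.*

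(b) *If every solution is a Minty solution, then $u^k$ converges to the solution $u^*$ that minimizes $\|g(u^*)\|$.*

(c) *Suppose that on $B(0,2\bar R+2)$ we have $\|F\|\le M$ and $\|F(x)-F(x')\|\le L\|x-x'\|^\alpha$, where $0<\alpha\le1$. Then, for every $\varepsilon\in(0,1/2]$, an iterate with $\operatorname{res}(u^k)\le\varepsilon$ is produced within*
$$C\,n\log^2(1/\varepsilon)$$
*evaluations. The constant $C$ depends only on $\alpha,L,M,\bar R$, none of which is supplied to the method.*

*Proof.* By Lemma 2.1, $\nabla f(x)=\xi+(\mu+\nu)x$, where $\xi\in\partial\varphi(y)$ and $\nu\ge0$. Moreover, $\nu=0$ when $\|x\|\le R$.

Suppose that (3.4) holds and $\|y\|\ge R_*$. Then (2.3) gives $(\mu+\nu)\langle x,y-a\rangle\le\mu^2\|y-a\|$, and hence

$$\langle y,y-a\rangle\le2\mu\|y-a\|. \tag{4.7}$$

It follows that $\|y\|\le2\|a\|+1$. Thus (3.4) always implies $\|x\|\le\bar R$. Consequently, $R\le2\bar R$ throughout, and $R$ is doubled at most $1+\log_2\bar R$ times.

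Let $M\ge1$ be a bound and $\omega$ a modulus of continuity for $F$ on $B(0,2\bar R+2)$. By Theorem 4.1 and Lemma 3.4(a), condition (3.5) implies
$$\|x-y\|\le2\delta,\qquad\|F(y)+\nabla f(x)\|\le\delta+\omega(3\delta).$$
So (3.4) holds whenever

$$\delta\le\frac{\mu^2}{10(2\bar R+M)}\quad\text{and}\quad\omega(3\delta)\le\frac{\mu^2}2. \tag{4.8}$$

Since $\delta$ is squared in every pass, the sequence $\{u^k\}$ is infinite.

(a) The iterate $u^k$ is accepted with $\mu=2^{-2^k}$ and $\nu=0$. Hence $\|F(y)+\xi\|\le\mu^2+\mu\bar R$, which gives the residual bound. The points $g(u^k)$ are bounded, and so are the $u^k$. Since $T$ and $g$ are continuous and $\partial\varphi$ has a closed graph, every cluster point solves (2.1).

(b) Here (4.7) holds at every $y=g(u^k)$ and for every $a\in g(S^*)$. So any cluster point $\bar y$ of $\{g(u^k)\}$ belongs to $g(S^*)$ and satisfies $\langle\bar y,a-\bar y\rangle\ge0$ for all $a\in g(S^*)$. Then $\|a\|^2\ge\|\bar y\|^2+\|a-\bar y\|^2$. Thus $\bar y$ is the unique element of least norm in $g(S^*)$, and $u^k\to g^{-1}(\bar y)$.

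(c) Write $\delta=\mu^\kappa$. The exponent $\kappa$ is unchanged by a pass that produces an iterate, and is doubled by any other pass. Since $\mu\le1/2$ and we may take $\omega(h)=Lh^\alpha$, condition (4.8) holds once $\kappa$ exceeds a constant depending only on $\alpha,L,M,\bar R$. After that, $\kappa$ increases only when $R$ is doubled. Hence $\kappa$ is bounded by a constant of the same kind.

The cost bounds for successive passes grow geometrically, so $u^k$ is produced within $O(n4^k)$ evaluations. The first $k$ with $(1+\bar R)2^{-2^k}\le\varepsilon$ satisfies $2^k\le2\log_2((1+\bar R)/\varepsilon)$. $\square$

Without continuity, the residual need not be small near a solution. The appropriate substitute averages nearby values, as in Goldstein [12].

**Theorem 4.3.** *Assume* (i). *Let $\operatorname{dom}\varphi\subset B(0,R-1)$ and $\|F\|\le M$ on $B(0,R+2)$, where $R,M\ge1$. For $\varepsilon\in(0,1]$, run Algorithm 3.2 with $\mu=\varepsilon/(2R)$ and $\delta=\mu/(10(R+M))$. After $O(n\log^2((R+M)/\varepsilon))$ evaluations, the point $y_\varepsilon=J_\eta x$ satisfies*

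$$\operatorname{dist}\bigl(0,\operatorname{conv}F(B(y_\varepsilon,\varepsilon))+\partial\varphi(y_\varepsilon)\bigr)\le\varepsilon. \tag{4.9}$$

*If the map $\mathcal F(y)=\{T(u):g(u)=y\}$ is upper semicontinuous with compact convex values, then $\operatorname{dist}(y_\varepsilon,g(S^*))\to0$ as $\varepsilon\to0$.*

*Proof.* Lemma 3.4(a) gives $\|x-y_\varepsilon\|\le2\delta$, so $\|x\|\le R$. Hence $\nabla f(x)=\xi+\mu x$ with $\xi\in\partial\varphi(y_\varepsilon)$. Since $3\delta\le\varepsilon$ and $\delta+\mu R\le\varepsilon$, (4.1) implies (4.9).

Let $\bar y$ be a cluster point of $y_\varepsilon$ as $\varepsilon\to0$. Along a subsequence, the averages of $F$ supplied by (4.9) converge to some $w$. The hypothesis on $\mathcal F$ gives $w\in\mathcal F(\bar y)$. Since $\partial\varphi$ has a closed graph, $-w\in\partial\varphi(\bar y)$. Thus $\bar y\in g(S^*)$. $\square$

*Remark 4.4.* Centers of gravity are expensive to compute, and the ellipsoid method [9] may be used instead. A center that lies outside the initial ball, or violates an earlier cut, is then cut by the violated constraint and is not recorded. Lemma 3.5 holds with $O(n^2\log(1/\delta))$ cuts, and the last recorded point still satisfies all cuts by $F$. It also suffices to minimize $\gamma_t(x_t,\cdot)$ to within $\delta^{24}$. This version of Algorithm 3.2 uses $O(n^2\log^2(1/\delta))$ evaluations, and a number of real arithmetic operations polynomial in $n$ and $\log(1/\delta)$.

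## 5. Worst-case examples

In this section, $g=I$, and the auxiliary notation of Sections 3 and 4 is no longer in force. A *deterministic method* knows $\varphi$ and chooses each point as a function of the values of $T$ at the earlier points.

The lower bound forces a new convex search at each step of a bisection. It is inspired by the herringbone construction for Tarski fixed points [13]. The first lemma is the resisting oracle of Nemirovski and Yudin [9], smoothed locally in the manner of [14].

**Lemma 5.1.** *Let $m,\ell\ge1$ be integers and $\theta=78^{-\ell}/(16m^2)$. Any $m\ell$ successive queries in $\mathbb R^m$ can be answered, one at a time, with the values and gradients of a convex function $h\ge0$ such that:*

- *$\|\nabla h\|\le1$, and $\nabla h$ is $2/\theta$-Lipschitz;*
- *$h$ vanishes at a point of $B(0,1)$;*
- *$h\ge\theta$ at all these queries.*

*Proof.* Divide the queries into rounds $r=0,\dots,\ell-1$ of $m$ queries each. Set $\rho_r=3^{-r}/(2m)$ and $c_0=0$. At the $i$th query $z$ of round $r$, let $v_{ri}$ maximize $\langle v,z-c_r\rangle$ among the signed coordinate vectors whose coordinate is still unused in this round. Define $c_{r+1}=c_r-\rho_r\sum_iv_{ri}$ and

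$$\psi_r(z)=\frac{\rho_r}2+\max\Bigl\{\|z-c_r\|_\infty-2\rho_r,\ \max_i\Bigl(\langle v_{ri},z-c_r\rangle-\frac{i\rho_r}{4m}\Bigr)\Bigr\}.$$

Let $\psi=\max\{0,\max_r26^{-r}\psi_r\}$. We have $\psi_r(c_{r+1})=-\rho_r/2$ and $\|c_\ell-c_{r+1}\|_\infty\le\rho_r/2$. Hence $\psi(c_\ell)=0$. Also, $\|c_\ell\|\le1$.

At the $i$th query $z$ of round $r$, we have $\psi_r(z)\ge\rho_r/4$. The later affine pieces of $\psi_r$ lie at least $\rho_r/(4m)$ below the $i$th piece at $z$. For $r'>r$,

$$\psi_{r'}(z)\le\|z-c_r\|_\infty+\tfrac32\rho_r\le\psi_r(z)+3\rho_r\le13\psi_r(z).$$

So $\psi(z)\ge2\theta$, and every piece of $\psi$ not yet chosen lies at least $\theta$ below $\psi(z)$ at $z$. All pieces are 1-Lipschitz. Thus $\psi$ is already determined on $B(z,\theta/2)$.

Let $h$ be the Moreau envelope of $\psi$ with parameter $\theta/2$. The proximal point of $z$ lies in $B(z,\theta/2)$, so $h(z)$ and $\nabla h(z)$ are determined as well. Finally, $h\ge\psi-\theta/4$ and $h(c_\ell)=0$. $\square$

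**Theorem 5.2.** *Let $n\ge3$ and $0<\varepsilon\le n^{-100}$. Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$, and let $\varphi(x)=t+I_K(x)$ with $K=[0,1]\times B(0,2)$. Suppose that a deterministic method finds $x$ with $\|r(x,1)\|\le\varepsilon$ for every pseudomonotone, 1-Lipschitz $T$ with $\|T\|\le2$. Then in the worst case it uses at least $c\,n\log^2(1/\varepsilon)$ evaluations of $T$, where $c>0$ is an absolute constant.*

*Proof.* Set
$$m=\lfloor(n-1)/2\rfloor,\qquad\ell=\lfloor\log_2(1/\varepsilon)/25\rfloor,\qquad N=2^\ell.$$
Then $\ell\ge6$ and $m\le N$. Take $\theta$ from Lemma 5.1, and put $\sigma=\theta/(2N^3)$.

*The operators.* Fix two disjoint blocks of $m$ coordinates of $z$. For $j=0,\dots,N$, let $h_j$ be a function from Lemma 5.1, acting on the first block for even $j$ and on the second for odd $j$. Consecutive functions then have a common zero of norm at most $\sqrt2$.

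Let $\bar t$ be the projection of $t$ onto $[0,1]$, and put $w_j(t)=(1-|N\bar t-j|)_+$. These weights sum to 1, and at most two of them, with consecutive indices, are positive. For an index $j_*<N$, let $s(t)$ equal $1$ for $N\bar t\le j_*$, equal $-1$ for $N\bar t\ge j_*+1$, and be affine in between. Define

$$A=\sum_jw_j\nabla h_j,\qquad D=\sum_jw_j\min\{h_j,1\},\qquad b=\sigma s\,(\theta-D)_+,$$

$$G(x)=\bigl(\bar t-2,\ \sigma A(x)+\sigma^2N^2z\bigr),\qquad T(x)=\chi(z)\,\frac{1+b(x)}{2-\bar t}\,G(x),$$

where $\chi(z)=3/\max\{3,\|z\|\}$.

Since $\sum_j|w_j(t)-w_j(t')|\le2N|\bar t-\bar t'|$ and each $\nabla h_j$ is monotone with norm at most 1,
$$\langle G(x)-G(x'),x-x'\rangle\ge\bigl(|\bar t-\bar t'|-\sigma N\|z-z'\|\bigr)^2\ge0.$$
Thus $T$ is pseudomonotone. The function $\chi$ is $1/3$-Lipschitz. The maps $b$, $\sigma A$, and $\sigma^2N^2\chi z$ have suprema and Lipschitz constants at most $2/N^2$. Hence $\|T\|\le2$, and $T$ is 1-Lipschitz.

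*The adversary.* Run a copy of Lemma 5.1 for each $j$, and pass each query to the copies with $w_j(t)>0$. A copy is *finished* after $m\ell$ queries, and its function is then fixed. Maintain a set $Z$ of consecutive unfinished indices, initially $\{0,\dots,N\}$. When an index of $Z$ finishes, delete it and keep the larger of the two remaining parts. Each deletion at worst halves $|Z|+1$.

If $N\bar t\in[\min Z,\max Z]$, then $D\ge\theta$ and $b=0$, so the answer does not depend on $j_*$. To the left of this interval, answer with $s=1$. To the right, answer with $s=-1$.

Count the output as a query, and suppose that there are at most $m\ell(\ell-2)/2$ queries. Then at most $\ell-2$ copies finish, so $Z$ still contains two indices $j_*,j_*+1$. Complete the unfinished copies with arbitrary queries. The resulting $T$ agrees with all the answers.

*The residuals.* Let $x=(t,z)$ be a query. If $\|z\|>3$, then $\|r(x,1)\|>1$. Otherwise,
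$$v:=T(x)+e_1=\bigl(-b,\ \lambda(\sigma A+\sigma^2N^2z)\bigr),\qquad\tfrac14\le\lambda\le2,\quad\|v\|\le1,$$
where $e_1$ is the first coordinate vector. Let $z^*$ be a common zero of the active $h_j$, with $\|z^*\|^2\le2$. Put $t'=1$ if $b\ge0$ and $t'=0$ otherwise, and let $x'=(t',z^*)\in K$.

By construction, $b(t'-t)\ge\sigma(\theta-D)_+/N$. Convexity gives $\langle A,z-z^*\rangle\ge D$, and $\langle z,z-z^*\rangle\ge-1/2$. Hence

$$\langle v,x-x'\rangle\ge\frac{\sigma(\theta-D)_+}N+\frac{\sigma D}4-\sigma^2N^2\ge\frac{\sigma\theta}{2N}.$$

Since $r(x,1)=x-P_K(x-v)$, the projection inequality gives
$$\langle v,x-x'\rangle\le(\|v\|+\operatorname{diam}K)\|r(x,1)\|\le6\|r(x,1)\|.$$
Therefore
$$\|r(x,1)\|\ge\frac{\theta^2}{24N^4}>2^{-21\ell-13}>\varepsilon.$$
So more than $m\ell(\ell-2)/2$ queries are needed. $\square$

These problems satisfy the hypotheses of Theorem 4.2(c) with absolute constants, so the order $n\log^2(1/\varepsilon)$ is optimal. The same holds for Theorem 4.3, since (4.9) implies $\operatorname{res}\le2\varepsilon$ for 1-Lipschitz $T$.

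The next theorem shows that Theorem 4.2(a) cannot be strengthened to convergence to a point.

**Theorem 5.3.** *Let $n=2$ and $\varphi(t,z)=t+I_K(t,z)$, where $K=[0,1]\times[-1,1]$. For every deterministic method, there is a continuous pseudomonotone $T:\mathbb R^2\to\mathbb R^2$ for which the iterates do not converge to a solution.*

*Proof.* Let $(\bar t,\bar z)=P_K(t,z)$. We construct continuous functions $\beta,\zeta,p$ of $t$, with $|\beta|\le1/4$, $|\zeta|\le1/8$, $|p|\le1$, and $p$ being $1/2$-Lipschitz. Put

$$b=\beta+|\zeta|-\zeta\bar z,\qquad q=p^2\bar z-p|p|+z-\bar z,\qquad T=\frac{1+b}{2-\bar t}\,(t-2,q).$$

Almost everywhere, $(\partial_tq)^2\le4p^2\le4\partial_zq$. So the locally Lipschitz map $(t-2,q)$ is monotone, and $T$ is pseudomonotone.

Count every iterate as a query. Start with $[l_0,r_0]=[0,1]$ and $\zeta_0=0$. At the $k$th query $(t_k,z_k)$, let $[l_k,r_k]$ be the second or the fourth fifth of $[l_{k-1},r_{k-1}]$, chosen to exclude $t_k$. Prescribe

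$$\beta(l_k)=-\beta(r_k)=\frac{5^{-k}}4,\qquad\zeta(l_k)=\zeta(r_k)=\zeta_k,\qquad p(l_k)=p(r_k)=\frac{5^{-k}}{12}\operatorname{sgn}\zeta_k.$$

Interpolate linearly on $[l_{k-1},l_k]$ and $[r_k,r_{k-1}]$, and extend by constants outside $[0,1]$. This determines the answer to the query.

The numbers $\zeta_k$ are chosen in phases $i=0,1,\dots$. In phase $i$, use $\zeta_k=(-1)^i2^{-i-3}$ until an iterate with $(-1)^iz>1/2$ appears. Then use $\zeta_k=0$ once, and begin the next phase.

The intervals shrink to a point $t^*\in(0,1)$. The sequence $\zeta_k$ is eventually constant or tends to zero. Hence all three functions extend continuously to $t^*$, with $\beta(t^*)=p(t^*)=0$. The slopes of $p$ are at most $5/12$ in absolute value.

If there are infinitely many phases, the iterates oscillate. Otherwise, let $i$ be the last phase. On $K$, the first component of $T+e_1$ is $-b$, and there are three cases.

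- For $t<t^*$, we have $b>0$, so there is no solution.
- For $t>t^*$, we have $\operatorname{sgn}p=\operatorname{sgn}\zeta$. A solution would need $p=0$ or $z=\operatorname{sgn}p$. In either case $b=\beta<0$, so there is none.
- For $t=t^*$, a solution needs $b=0$, that is, $z=(-1)^i$.

All iterates of the last phase have $(-1)^iz\le1/2$, so they do not converge to a solution. $\square$

These problems are solvable by Theorem 4.2(a), so they satisfy all the assumptions of [2]. For Hölder data outside the case of Theorem 4.2(b), we have proved convergence only to the solution set.

*Remark 5.4.* In Theorem 4.2(c), assumption (iii) cannot be replaced by $S^*\ne\emptyset$. Take $\varphi(u)=u_1$ and $T(u)=-(1+\min\{2\varepsilon,\|u-q\|\})e_1$, with $q\in B(0,1)$ unknown. Then $T$ is pseudomonotone and 1-Lipschitz, $S^*=\{q\}$, and $\|r(u,1)\|=\min\{2\varepsilon,\|u-q\|\}$. Fewer than $(2\varepsilon)^{-n}$ balls of radius $2\varepsilon$ cannot cover $B(0,1)$. So a deterministic method needs at least $(2\varepsilon)^{-n}-1$ evaluations to reach residual $\varepsilon$ on this family.
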